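\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\risk}{\operatorname{risk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The consistency threshold and an efficient estimator for a Gaussian errors-in-variables regression model with bounded, asymptotically collinear designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study when, and how accurately, the solution set of an errors-in-variables regression model can be estimated if the design loses rank in the limit. The design has rank $r$, with $k$ error-free rows and $m$ noisy rows. We assume fixed dimensions, i.i.d.\ Gaussian errors of unknown variance, and bounded but otherwise arbitrary true rows. The problem is governed by the Gram matrix of the optimally denoised rows; let $\nu$ be its smallest positive eigenvalue. For every design, this matrix bounds the risk of all estimators that ignore the order of the rows and commute with orthogonal transformations. In particular, their consistency requires $\nu\to\infty$. One explicit estimator, computed by a truncated singular value decomposition, is strongly consistent and attains the bound with the exact constant whenever $\nu$ exceeds a fixed power of $\log m$. This includes designs on which total least squares is inconsistent. Finally, some estimator is uniformly consistent over the designs with $\nu\ge t_m$ if and only if $t_m/(\log m/\log\log m)^{(r-k-1)/2}\to\infty$.
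\end{abstract}

\noindent
{\em Keywords}: Total least squares, errors-in-variables, collinearity, Rayleigh--Ritz procedure, consistent estimation, asymptotic efficiency

\noindent
{\em MSC}: 62H12, 62F12, 62J05, 65F20, 65F15

\section{Introduction}
This study concerns the large sample theory of overdetermined systems $AX\approx B$ in which both $A$ and $B$ are measured with errors. If the exact coefficient matrix is collinear, the object to be estimated is a set of solutions. Aishima~\cite{Aishima} proved that truncated total least squares (TLS) recovers this set with probability one, also when some rows are free of errors, provided that the normalized Gram matrix of the design keeps its rank in the limit. If the rank drops in the limit, his analysis gives only a larger set that contains the solutions. Our aim is to find out how much is really lost in this asymptotically collinear case.

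From the viewpoint of TLS, the relevant quantity is the smallest positive eigenvalue $\lambda$ of the Gram matrix of the design. The consistency theorems in~\cite{Gallo,KH,Shklyar} require at least $\lambda/\sqrt m\to\infty$, where $m$ is the sample size, and this order is minimax for singular subspaces~\cite{CZ}. However, this is a statement about the worst design with a given Gram matrix. Two designs with the same Gram matrix can be very different, because nonlinear functions of the well determined variables can serve as instruments for the poorly determined ones.

In this paper, we replace $\lambda$ by the quantity that describes each individual design. We work in fixed dimensions, with i.i.d.\ Gaussian errors of unknown variance and bounded true rows. Apply to every observed row the best common denoising rule, and let $J$ be the expected Gram matrix of the result, in units of the error variance. Let $\nu$ be the smallest positive eigenvalue of $J$. It lies between a constant multiple of $\lambda^2/m$ and $\lambda$. Under the above assumptions, the contribution consists of three theorems.
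\begin{itemize}
\item An estimator that ignores the order of the rows and commutes with orthogonal transformations can be consistent only if $\nu\to\infty$. Its mean squared error is then at least $(1-o(1))\,q\tr J^\dagger$, where $q$ is the number of linear relations. This holds even if the estimator is tailored to the design (Theorem~\ref{thm:lower}).
\item A single estimator is strongly consistent and attains this bound, constant included, for every design with $\nu$ above a fixed power of $\log m$ (Theorem~\ref{thm:main}). It is a Rayleigh--Ritz procedure on a space of polynomials. Truncated TLS is the same procedure on the space of linear forms.
\item If the design has known rank $r$ and $k$ error-free rows, then uniformly consistent estimation over the designs with $\nu\ge t_m$ is possible if and only if
\[
t_m\Big/\Big(\frac{\log m}{\log\log m}\Big)^{(r-k-1)/2}\to\infty .
\]
Here all estimators are allowed (Theorem~\ref{thm:threshold}).
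\end{itemize}
For example, Remark~\ref{rem:example} gives a regression with two nearly equal explanatory variables for which TLS is inconsistent, while the new estimator has mean squared error of order $m^{-1/3}$. This is the order that least squares would give if the explanatory variables were observed exactly.

The rest of the paper proceeds as follows. Section~\ref{sec:prev} reviews earlier work and states the questions. Section~\ref{sec:model} formulates the model and introduces $J$. Section~\ref{sec:main} presents the estimator and proves the three theorems, and Section~\ref{sec:concl} concludes.

\section{Previous study}\label{sec:prev}
We first recall the results that lead to our problem. The symbols $\Ra(\cdot)$ and ${}^\dagger$ denote the range and the Moore--Penrose inverse. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order.

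\subsection{Truncated total least squares and the regression model}
Consider the model
\begin{align}\label{eq:model}
\begin{bmatrix}A_1\\ \bar A_2\end{bmatrix}X=\begin{bmatrix}B_1\\ \bar B_2\end{bmatrix},\qquad
[A_2\ \ B_2]=[\bar A_2\ \ \bar B_2]+E,\qquad X\in\R^{n\times\ell}.
\end{align}
The $k\ge0$ rows of $[A_1\ B_1]$ are observed exactly, and $A_1$ has rank $k$. The $m$ rows of $[\bar A_2\ \bar B_2]$ are deterministic and are observed with errors $E$. The coefficient matrix has rank $r$, where $k<r\le n$. Put
\[
p=n+\ell-k,\qquad d=r-k,\qquad q=p-d=n+\ell-r .
\]
Let the columns of $P\in\R^{(n+\ell)\times p}$ be an orthonormal basis of the null space of $[A_1\ B_1]$. Denote the rows of $[A_2\ B_2]P$ and $[\bar A_2\ \bar B_2]P$ by $z_i^\top$ and $\theta_i^\top$. We call $(\theta_1,\dots,\theta_m)$ the design. It spans a subspace $\cL\subset\R^p$ of dimension $d$.

Let $\bar U\in\R^{p\times d}$ and $\bar V\in\R^{p\times q}$ be orthonormal bases of $\cL$ and $\cL^\perp$, and let $\bar Z=P\bar V$. Split $\bar Z$ into its first $n$ rows $\bar Z_{\rm upper}$ and its last $\ell$ rows $\bar Z_{\rm lower}$. Then $X$ solves~\eqref{eq:model} exactly when the columns of $[-X^\top\ I_\ell]^\top$ lie in $\Ra(\bar Z)$. Solvability means that $\bar Z_{\rm lower}$ has rank $\ell$, and the minimal norm solution is $X_{\min}=-\bar Z_{\rm upper}\bar Z_{\rm lower}^\dagger$. Thus, estimating the solution set amounts to estimating $\Ra(\bar V)$.

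Truncated TLS takes for $V$ the orthonormal eigenvectors of the $q$ smallest eigenvalues of $\sum_iz_iz_i^\top$, and sets $Z=PV$. The following result extends the theorem of Gleser~\cite{Gleser}.

\begin{theorem}[{\cite[Theorem~4 and Corollary~1]{Aishima}}]\label{thm:old}
Let the rows of $E$ be i.i.d.\ with mean zero and covariance $\sigma^2I$. Suppose that $m^{-1}\sum_i\theta_i\theta_i^\top$ converges to a matrix of rank $d$. Then truncated TLS satisfies $ZZ^\top\to\bar Z\bar Z^\top$ and $-Z_{\rm upper}Z_{\rm lower}^\dagger\to X_{\min}$ with probability one.
\end{theorem}

\subsection{Asymptotically rank deficient case}
If the limit in Theorem~\ref{thm:old} has rank less than $d$, truncation at the limiting rank yields a subspace that contains $\Ra(\bar Z)$~\cite[\S4.4]{Aishima}. For $k=0$ and $r=n$, the convergence of the Gram matrix was replaced by growth conditions in~\cite{Gallo,KH,Shklyar}. With bounded fourth moments of the errors, TLS is weakly consistent if $\lambda_{\min}(\bar A_2^\top\bar A_2)/\sqrt m\to\infty$~\cite{Shklyar}. Cai and Zhang~\cite{CZ} give the matching minimax rates for singular subspaces, over classes defined by the smallest singular value.

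\subsection{Efficiency and nonlinear instruments}
Suppose that the true rows are drawn from one fixed, nondegenerate distribution. Then TLS is in general not efficient. Bickel and Ritov~\cite{BR} found the information bound for a straight line and attained it; see also~\cite{vdV}. The relation between random and deterministic nuisance parameters is studied in~\cite{Pfanzagl,Strasser}. Our matrix $J/m$ is the multivariate form of this semiparametric information, evaluated at the empirical distribution of the design. The difference here is that $J/m$ may become singular at almost the rate $1/m$.

The use of higher moments as instruments goes back to Geary~\cite{Geary}. Estimating a subspace through Stein's identity and least squares fitting is the basis of non-Gaussian component analysis~\cite{BKSSM,SNS}; see also~\cite{FZ}. Our estimator belongs to this family. For $N$ externally given instruments, the critical order of the instrument strength is $\sqrt N$~\cite{CS,MS}. This suggests the form of our threshold, although our model has no given instruments.

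These results leave the following questions.
\begin{itemize}
\item For a given asymptotically collinear design, what is the best accuracy for the solution set, and can it be attained without knowing the design?
\item At what level of collinearity does consistent estimation become impossible?
\end{itemize}

\section{Formulation of a statistical model and the denoised Gram matrix}\label{sec:model}
We keep $n,\ell,k,r$ and the error-free rows fixed, and assume the following.

\begin{assumption}\label{as:E}
The entries of $E$ are independent $N(0,\sigma^2)$ variables, where $\sigma>0$ is unknown.
\end{assumption}

\begin{assumption}\label{as:M}
$\|\theta_i\|\le M\sigma$ for all $i$, where $M$ is a constant that need not be known.
\end{assumption}

Thus $z_i=\theta_i+\sigma e_i$ with independent $e_i\sim N(0,I_p)$. No limit of the Gram matrix is assumed. The design may depend on $m$, except in statements that hold with probability one, where $\cL$ and the sequence $(\theta_i)$ are fixed. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $p$ and $M$. The symbols $o(1)$ and $O_P(1)$, and the phrase ``for large $m$'', are uniform over the designs under consideration.

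\begin{definition}
An estimator is a possibly randomized function $V\in\R^{p\times q}$ of the data with $V^\top V=I_q$. Its risk is
\[
\risk(V)=\E\|\bar U^\top V\|_{\rm F}^2=\tfrac12\,\E\|ZZ^\top-\bar Z\bar Z^\top\|_{\rm F}^2,\qquad Z=PV .
\]
It is \emph{symmetric} if $VV^\top$ is unchanged when the $z_i$ are permuted, and becomes $OVV^\top O^\top$ when every $z_i$ is replaced by $Oz_i$ for an orthogonal matrix $O$. For randomized estimators, these identities are meant in distribution.
\end{definition}

The loss is the sum of the squared sines of the principal angles. It is bounded, so weak consistency is equivalent to $\risk(V)\to0$. Truncated TLS is symmetric.

\begin{definition}
Let $\phi_i$ be the density of $z_i$. The \emph{denoised Gram matrix} $J$ is defined by
\[
f=\frac1m\sum_{i=1}^m\phi_i,\qquad
\mu(z)=\frac{\sum_i\theta_i\phi_i(z)}{\sum_i\phi_i(z)},\qquad
J=\frac1{\sigma^2}\sum_{i=1}^m\E\,\mu(z_i)\mu(z_i)^\top=\frac m{\sigma^2}\int\mu\mu^\top f .
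\]
Its eigenvalues on $\cL$ are $\nu_1\ge\dots\ge\nu_d=:\nu$.
\end{definition}

The function $\mu$ minimizes $\sum_i\E\|\mu(z_i)-\theta_i\|^2$. It takes values in $\cL$ and depends on $z$ only through $\bar U^\top z$. Distinct translates of a Gaussian density are linearly independent, so $\Ra(J)=\cL$.

The matrix $J$ and the estimators constructed below are scale invariant. We therefore set $\sigma=1$ in the analysis. Let $\|\cdot\|_f$ be the norm of $L^2(f)$, and let $\bar S=m^{-1}\sum_i\theta_i\theta_i^\top$. Let $\lambda$ be the $d$th largest eigenvalue of $m\bar S$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:var}
w^\top Jw=\max_{\psi\ne0}\frac{\big(\sum_iw^\top\theta_i\,\E\psi(z_i)\big)^2}{\sum_i\E\psi(z_i)^2}\qquad(w\in\R^p).
\end{align}
Linear functions $\psi$ in~\eqref{eq:var} give the lower bounds below, and Jensen's inequality gives the upper bounds:
\begin{align}\label{eq:sandwich}
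\frac{m\bar S^2}{1+M^2}\preceq J\preceq m\bar S,\qquad \frac{\lambda^2}{(1+M^2)m}\le\nu\le\lambda .
\end{align}
Let $\phi$ be the standard Gaussian density. Since $f(z)\ge c\,\phi(z)e^{-M\|z\|}$, we also have
\begin{align}\label{eq:chi}
\int\frac{\phi(z-\theta)^2+\|\nabla\phi(z-\theta)\|^2}{f(z)}\,dz\le C\qquad(\|\theta\|\le M).
\end{align}

We prepare two lemmas. The first uses Gaussian hypercontractivity~\cite[Chapter~5]{Janson}: a polynomial $\psi$ of degree at most $K$ in a Gaussian vector satisfies $\|\psi\|_{L^j}\le(j-1)^{K/2}\|\psi\|_{L^2}$ for $j\ge2$.

\begin{lemma}\label{lem:poly}
Let $\psi$ be a polynomial of degree at most $K$. Let $w\in\R^p$, $\partial_w=w^\top\nabla$, and $j\ge2$.
\begin{itemize}
\item[(a)] $\|\partial_w\psi\|_f^2\le K\|w\|^2\|\psi\|_f^2$.
\item[(b)] $(\E|\psi(z_i)|^j)^{1/j}\le e^{M^2}(3j)^{K/2}\|\psi\|_f$ for every $i$.
\item[(c)] The variable $\xi_i=\psi(z_i)w^\top z_i-\partial_w\psi(z_i)$ has mean $w^\top\theta_i\,\E\psi(z_i)$, and
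\[
m^{-1}\sum_i\E\xi_i^2\le C\big(\|w\|^2\|\psi\|_f^2+\|\partial_w\psi\|_f^2\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The Hermite expansion around $\theta_i$ gives (a) with $\phi_i$ in place of $f$, and we average over $i$. For (b), the Cauchy--Schwarz inequality and hypercontractivity give, for any $i'$,
\[
\E\psi(z_i)^2\le\big(\E\psi(z_{i'})^4\big)^{1/2}e^{\|\theta_i-\theta_{i'}\|^2/2}\le3^Ke^{2M^2}\E\psi(z_{i'})^2 .
\]
Average over $i'$ and apply hypercontractivity again. For (c), Gaussian integration by parts shows that $\xi_i-w^\top\theta_i\,\psi(z_i)$ has mean zero and second moment $\|w\|^2\E\psi(z_i)^2+\E(\partial_w\psi(z_i))^2$.
\end{proof}

The second lemma says that, after shuffling, the other rows hardly help to denoise a given row. Bounds of this type are due to Greenshtein and Ritov~\cite{GR}; see also~\cite{HNW}. We include a proof, which uses the common component decomposition of~\cite{BBGN}.

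\begin{lemma}\label{lem:shuffle}
Let $m\ge2$, let $\pi$ be a uniform random permutation independent of the errors, and let $\tilde z_i=\theta_{\pi(i)}+e_i$. For every unit vector $v$,
\[
\sum_{i=1}^m\E\big(\E[v^\top\theta_{\pi(i)}\mid\tilde z_1,\dots,\tilde z_m]\big)^2\le v^\top Jv+C .
\]
\end{lemma}
\begin{proof}
Let $g_j$ be the density of $(\tilde z_2,\dots,\tilde z_m)$ given $\pi(1)=j$. We first show that
\begin{align}\label{eq:hell}
\int(\sqrt{g_j}-\sqrt{g_1})^2\le C/m .
\end{align}
For $j\ne1$, both laws describe a shuffled sample. It consists of $m-2$ common observations and one special observation, whose density is $\phi_1$ or $\phi_j$. Let $\omega$ be the probability density proportional to $\exp(-(\|z\|+M)^2/2)$. Then $\phi_i\ge\alpha\omega$ and $\int\phi_i^2/\omega\le C$ for all $i$, where $\alpha>0$ depends only on $p$ and $M$. Hence each common observation can be drawn from $\omega$ with probability $\alpha$, and from a residual law otherwise.

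Reveal the indices, values and positions of the residual draws. This can only increase the Hellinger distance, and the revealed information has the same law in both cases. What remains is a shuffle of the special observation with $b\sim{\rm Bin}(m-2,\alpha)$ draws from $\omega$. Under $\omega^{\otimes(b+1)}$, its likelihood ratio is an average of $b+1$ independent copies of $\phi_1/\omega$ or of $\phi_j/\omega$. Its chi-square divergence, and hence its squared Hellinger distance, from $\omega^{\otimes(b+1)}$ is thus at most $C/(b+1)$. The triangle inequality and $\E(b+1)^{-1}\le1/(\alpha(m-1))$ give~\eqref{eq:hell}.

Put $y=v^\top\theta_{\pi(1)}$ and $\Delta=\E[y\mid\tilde z_1,\dots,\tilde z_m]-v^\top\mu(\tilde z_1)$. Since $v^\top\mu(\tilde z_1)=\E[y\mid\tilde z_1]$, the sum in the lemma equals $v^\top Jv+m\E\Delta^2$. Let $\E'$ refer to the joint law of $(\pi(1),\tilde z_1,\dots,\tilde z_m)$ in which every $g_j$ is replaced by $g_1$. Its Hellinger distance $h$ from the true law satisfies $h^2\le C/m$.

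For $\zeta=\Delta\cdot(y-v^\top\mu(\tilde z_1))$, we have $\E\zeta=\E\Delta^2$ and $\E'\zeta=0$. Both factors of $\zeta$ are bounded by $2M$. With $x^2=\E\Delta^2$, the Cauchy--Schwarz inequality gives
\[
x^2\le h\big((\E\zeta^2)^{1/2}+(\E'\zeta^2)^{1/2}\big)\le2Mh\,(2x+2Mh).
\]
Therefore $x\le5Mh$, and $m\E\Delta^2\le C$.
\end{proof}

\section{Consistency analysis for the solution set}\label{sec:main}
We describe the estimator, analyze its noiseless counterpart, and then turn to noisy data. Throughout this section, $m$ is large and
\[
K=\lceil4\log m/\log\log m\rceil .
\]
Note that $a^K=m^{o(1)}$ for every fixed $a>0$.

\subsection{Projection algorithm}\label{ssec:alg}
The idea is to restrict the maximum in~\eqref{eq:var} to polynomials, and to estimate its numerator by Lemma~\ref{lem:poly}(c). Let $\Psi=(\psi_1,\dots,\psi_N)^\top$ be any basis of the polynomials of degree at most $K$ on $\R^p$. Let $\nabla\Psi\in\R^{N\times p}$ be its Jacobian. The procedure is as follows.
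\begin{itemize}
\item Compute the smallest eigenvalue $\hat\sigma^2$ of $S=m^{-1}\sum_iz_iz_i^\top$.
\item Form
\begin{align}\label{eq:alg}
W=\sum_i\Psi(z_i)\Psi(z_i)^\top,\quad H_i=\Psi(z_i)z_i^\top-\hat\sigma^2\nabla\Psi(z_i),\quad H=\sum_iH_i,\quad \hat J=\hat\sigma^{-2}H^\top W^{-1}H .
\end{align}
\item Let $\hat V$ consist of orthonormal eigenvectors of the $q$ smallest eigenvalues of $\hat J$, with ties broken uniformly at random. Set $\hat Z=P\hat V$ and $\hat X=-\hat Z_{\rm upper}\hat Z_{\rm lower}^\dagger$.
\end{itemize}
The matrix $W$ is nonsingular with probability one once $m\ge N$. The last step is a truncated SVD of $W^{-1/2}H$. Since $N=O(K^p)$, the cost is $m$ times a power of $\log m$. The matrix $\hat J$ does not depend on the basis $\Psi$, so $\hat V$ is symmetric and scale invariant.

\begin{remark}
For $\Psi(z)=z$, formula~\eqref{eq:alg} gives $\hat J=m\hat\sigma^{-2}(S-\hat\sigma^2I)^2S^{-1}$. The function $(x-\hat\sigma^2)^2/x$ increases for $x\ge\hat\sigma^2$. Hence this choice reproduces truncated TLS.
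\end{remark}

\subsection{Deterministic analysis of the projection}
For a subspace $T\subset\R^p$, let $Q_T$ be the orthogonal projector onto $T$. Let $\cV_T$ be the space of polynomials of degree at most $K$ in $Q_Tz$, and let $\Pi_T$ be the orthogonal projection of $L^2(f)$ onto $\cV_T$. The Rayleigh--Ritz approximation of $J$ is
\[
J_T=m\int(\Pi_T\mu)(\Pi_T\mu)^\top f\ \preceq\ J .
\]
The algorithm above uses $T=\R^p$. Smaller subspaces are needed in Section~\ref{ssec:threshold}.

In a weak direction $w$, the norm $\|w^\top\mu\|_f$ can be almost as small as $m^{-1/2}$. We therefore need a relative error bound, with a degree low enough for $W$ to concentrate. The next lemma provides it.

\begin{lemma}\label{lem:approx}
Let $w$ be a unit vector, and let $h_T$ be the conditional expectation of $w^\top\mu(z)$ given $Q_Tz$ under the density $f$. Under Assumptions~\ref{as:E} and~\ref{as:M}, for large $m$,
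\[
\|h_T-\Pi_Th_T\|_f\le o(1)\,\|h_T\|_f+m^{-1}.
\]
\end{lemma}
\begin{proof}
Identify $T$ with $\R^s$; the case $s=0$ is trivial. Let $\gamma$ be the standard Gaussian measure on $\R^s$, let $x_i=Q_T\theta_i$, and put
\[
\rho(z)=\frac1m\sum_ie^{x_i^\top z-\|x_i\|^2/2},\qquad g(z)=\frac1m\sum_i(w^\top\theta_i)\,e^{x_i^\top z-\|x_i\|^2/2}.
\]
Then $h_T=g/\rho$. With $\|u\|_*^2=\int u^2\rho^{-1}d\gamma$, we have $\|h_T-\psi\|_f=\|g-\rho\psi\|_*$ for $\psi\in\cV_T$. The function $\log\rho$ is $M$-Lipschitz, and $|\log\rho(z)|\le M\|z\|+M^2/2$. We approximate $g$ with small absolute error and $1/\rho$ with small relative error.

First, let $g_0$ be the Hermite expansion of $g$ truncated at degree $K_0=\lfloor3K/4\rfloor$. The component of $g$ of degree $j$ has $L^2(\gamma)$ norm at most $M^{j+1}/\sqrt{j!}$. Since $\log K_0!=(3+o(1))\log m$, hypercontractivity gives
\begin{align}\label{eq:g0}
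\|g-g_0\|_*\le C\|g-g_0\|_{L^4(\gamma)}\le C\sum_{j>K_0}\frac{(\sqrt3M)^j}{\sqrt{j!}}\le m^{-3/2+o(1)} .
\end{align}

Second, let $R=8\sqrt K$, $\Omega=[-R,R]^s$, $a=\lceil K^{1/4}\rceil$ and $b=\lceil K^{3/5}\rceil$. Let $\omega_1,\dots,\omega_s$ be independent variables on $[-\pi,\pi]$ whose density is proportional to the Jackson type kernel $\kappa(\omega)^b$, where
\[
\kappa(\omega)=\Big(\frac{\sin(a\omega/2)}{a\sin(\omega/2)}\Big)^2=\frac1{a^2}\sum_{j,j'=1}^a\cos((j-j')\omega).
\]
Define $\chi$ by
\[
\chi(R\cos t_1,\dots,R\cos t_s)=\E\,\rho\big(R\cos(t_1+\omega_1),\dots,R\cos(t_s+\omega_s)\big)^{-1}.
\]
The right-hand side is an even trigonometric polynomial of degree at most $ab$ in each $t_j$. Hence $\chi$ is an algebraic polynomial of degree at most $sab=o(K)$.

On $[-\pi,\pi]$, we have $1-a^2\omega^2/12\le\kappa(\omega)\le\exp(-c\min\{a^2\omega^2,1\})$. So the density of $\omega_j$ is at most $Ca\sqrt b\exp(-cb\min\{a^2\omega^2,1\})$. Since $R=o(a\sqrt b)$ and $R=o(b)$, it follows that $\E e^{MR|\omega_j|}\to1$. The Lipschitz property of $\log\rho$ now yields
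\begin{align}\label{eq:inside}
\sup_\Omega|\rho\chi-1|\le\E e^{MR\sum_j|\omega_j|}-1=o(1).
\end{align}

Third, we bound the contribution from outside $\Omega$. On $\Omega$, we have $|\chi|\le e^{O(R)}$. Chebyshev's growth inequality for polynomials, applied on lines through the origin, gives
\[
|\chi(z)|\le e^{O(R)}(2\|z\|/R)^{\deg\chi}\le e^{o(1)\|z\|^2}\qquad(z\notin\Omega).
\]
Thus $(\rho\chi-1)^2/\rho\le e^{\|z\|^2/8}$ outside $\Omega$ for large $m$. By the Cauchy--Schwarz inequality and hypercontractivity,
\begin{align}\label{eq:outside}
\int_{\Omega^c}g_0^2\,e^{\|z\|^2/8}d\gamma\le3^K\|g_0\|_{L^2(\gamma)}^2\Big(\int_{\|z\|\ge R}e^{\|z\|^2/4}d\gamma\Big)^{1/2}\le Ce^{-2K}\|g_0\|_{L^2(\gamma)}^2 .
\end{align}
In particular, at least half of $\int g_0^2d\gamma$ comes from $\Omega$, where $\rho\le e^{O(R)}$. Hence $\|g_0\|_{L^2(\gamma)}^2\le e^{O(R)}\|g_0\|_*^2$.

Combining this with~\eqref{eq:inside} and~\eqref{eq:outside}, we obtain $\|g_0(\rho\chi-1)\|_*\le o(1)\|g_0\|_*$. The polynomial $\psi=g_0\chi$ has degree at most $K$ for large $m$. By~\eqref{eq:g0} and $\|g\|_*=\|h_T\|_f$, it satisfies the required bound.
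\end{proof}

Taking $T=\R^p$ gives
\begin{align}\label{eq:ritz}
0\preceq J-J_{\R^p}\preceq o(1)J+2m^{-1}I_p .
\end{align}
The next lemma bounds the information lost by using a smaller subspace.

\begin{lemma}\label{lem:drop}
Under Assumptions~\ref{as:E} and~\ref{as:M}, for large $m$, every subspace $T$ and every unit vector $w$ satisfy
\[
w^\top Jw\le C\Big(w^\top J_Tw+m\,(w^\top\bar Sw)\tr\big((I-Q_T)\bar S\big)+1\Big).
\]
\end{lemma}
\begin{proof}
Let $y_i=w^\top\theta_i$, and write $(w^\top\mu)f=g_1+g_2$, where
\[
g_1(z)=\frac1m\sum_iy_i\,\phi(z-Q_T\theta_i),\qquad g_2(z)=\frac1m\sum_iy_i\big(\phi(z-\theta_i)-\phi(z-Q_T\theta_i)\big).
\]
Write $z=(z',z'')\in T\oplus T^\perp$, and let $f_T$ be the marginal of $f$ on $T$. Then
\[
g_1=h_T(z')f_T(z')\phi(z''),\qquad f\ge cf_T(z')\phi(z'')e^{-M\|z''\|}.
\]
Hence $\int g_1^2/f\le C\|h_T\|_f^2$. Since $\Pi_Th_T=\Pi_T(w^\top\mu)$, Lemma~\ref{lem:approx} gives $m\|h_T\|_f^2\le C(w^\top J_Tw+1)$.

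For $g_2$, integrate $\nabla\phi$ along the segment from $Q_T\theta_i$ to $\theta_i$ and use~\eqref{eq:chi}. This gives
\[
\int g_2^2/f\le C\Big(\frac1m\sum_i|y_i|\,\|(I-Q_T)\theta_i\|\Big)^2\le C\,(w^\top\bar Sw)\tr\big((I-Q_T)\bar S\big).\qedhere
\]
\end{proof}

\subsection{Statistical analysis for noisy data}
We begin with the lower bound. The proof is a Cram\'er--Rao argument for equivariant estimators; compare~\cite{Wahl} for principal component analysis.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:E} and~\ref{as:M}, for every $m\ge2$, every design and every symmetric estimator $V$,
\[
\risk(V)\ge\frac{a}{1+4a},\qquad\text{where}\quad a=q\sum_{j=1}^d\frac1{\nu_j+C}.
\]
In particular, $\risk(V)\to0$ requires $\nu\to\infty$. If $\nu\to\infty$, then $\risk(V)\ge(1-o(1))\,q\tr J^\dagger$.
\end{theorem}
\begin{proof}
Fix unit vectors $v\in\cL$ and $u\in\cL^\perp$, and let $O_t=\exp(t(uv^\top-vu^\top))$. Let $\E_t$ refer to the data $\tilde z_i=O_t\theta_{\pi(i)}+e_i$, with $\pi$ as in Lemma~\ref{lem:shuffle}. Let $G=\E VV^\top$ for the original data. Symmetry gives $\E_tVV^\top=O_tGO_t^\top$, and hence
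\[
-\frac d{dt}\,\E_t[u^\top VV^\top v]\Big|_{t=0}=u^\top Gu-v^\top Gv\ge1-2\risk(V).
\]
The data have a finite Gaussian mixture density, whose score at $t=0$ is
\[
\sum_i(u^\top\tilde z_i)\,\E[v^\top\theta_{\pi(i)}\mid\tilde z_1,\dots,\tilde z_m].
\]
The conditional expectations depend only on the vectors $\bar U^\top\tilde z_j$. The variables $u^\top\tilde z_i$ are independent standard Gaussians, independent of these vectors. By Lemma~\ref{lem:shuffle}, the score has variance at most $v^\top Jv+C$. The Cauchy--Schwarz inequality yields
\[
\E(u^\top VV^\top v)^2\ge\frac{\max\{0,1-2\risk(V)\}^2}{v^\top Jv+C}\ge\frac{1-4\risk(V)}{v^\top Jv+C}.
\]
Sum over an orthonormal eigenbasis $v$ of $J$ in $\cL$ and an orthonormal basis $u$ of $\cL^\perp$. The sum on the left is at most $\E\|VV^\top\bar U\|_{\rm F}^2=\risk(V)$. Thus $\risk(V)\ge(1-4\risk(V))a$.
\end{proof}

The theorem recovers the familiar $\sqrt m$ barrier for methods based on second moments.

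\begin{corollary}\label{cor:tls}
Under Assumptions~\ref{as:E} and~\ref{as:M}, let $V$ be a symmetric estimator that depends only on $\sum_iz_iz_i^\top$, such as truncated TLS. Then $\risk(V)\ge c/(1+\lambda^2/m)$ for large $m$ and every design.
\end{corollary}
\begin{proof}
The law of $\sum_iz_iz_i^\top$ depends on the design only through $\bar S$. Let $v_1,\dots,v_d$ be eigenvectors of $\bar S$ in $\cL$, with $v_d$ belonging to $\lambda/m$. Replace the design by one that contains each of the vectors $\pm a_jv_j$ exactly $\lfloor m/(2d)\rfloor$ times, the remaining rows being zero. We can choose $a_j\le\sqrt{2d}\,M$ so that $\bar S$ is unchanged. For $w=v_d$ and $T=v_d^\perp$, the new design has $h_T=0$. By Lemma~\ref{lem:drop}, it has $\nu\le C(1+\lambda^2/m)$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

We next analyze the matrices in~\eqref{eq:alg}. Fix $T$, and take for $\Psi$ an $L^2(f)$-orthonormal basis of $\cV_T$, which has $N=O(K^p)$ elements. Put
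\[
\bar H=\sqrt m\int\Psi\mu^\top f,\qquad
\Xi=\frac1{\sqrt m}\sum_i\big(\Psi(z_i)z_i^\top-\nabla\Psi(z_i)\big)-\bar H,\qquad
\Gamma=\frac1m\sum_i\nabla\Psi(z_i),
\]
and let $\bar\Gamma=\E\Gamma$ and $\delta=\sqrt m(\hat\sigma^2-1)$. Then
\begin{align}\label{eq:decomp}
m^{-1/2}H=\bar H+\Xi-\delta\Gamma,\qquad \E\Xi=0,\qquad \bar H^\top\bar H=J_T,\qquad\bar H\bar V=0,\qquad\|\bar\Gamma\|\le1 .
\end{align}
The second relation is Lemma~\ref{lem:poly}(c). For the last, note that $\bar\Gamma w=-\int\Psi\,\partial_wf$. Bessel's inequality then gives $\|\bar\Gamma w\|^2\le\int(\partial_wf)^2/f\le\|w\|^2$.

\begin{lemma}\label{lem:conc}
Under Assumptions~\ref{as:E} and~\ref{as:M}, for large $m$, the following hold with probability at least $1-m^{-2}$:
\[
\|m^{-1}W-I_N\|+\|\Gamma-\bar\Gamma\|\le m^{-1/3},\qquad\|\Xi\|^2\le CK^{p+1}\log m,\qquad\delta^2\le C\log m .
\]
\end{lemma}
\begin{proof}
Every entry of $W$, $m\Gamma$, $\sqrt m(\Xi+\bar H)$ and $mS$ is a sum of independent variables $\xi_i$. By Lemma~\ref{lem:poly}(a),(b) and H\"older's inequality, $\max_i\E\xi_i^{20}\le m^{o(1)}$. Truncate the $\xi_i$ at level $m^{1/4}$. This changes the sum with probability at most $m^{-4+o(1)}$, and it changes its mean by $o(1)$. If $v\ge\max\{1,m^{-1}\sum_i\E\xi_i^2\}$, Bernstein's inequality therefore gives
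\[
\Big|\sum_i(\xi_i-\E\xi_i)\Big|\le C\sqrt{mv\log m}
\]
with probability at least $1-m^{-3}$. We can take $v=m^{o(1)}$ for $W$ and $\Gamma$, and $v=C$ for $S$. For $\Xi$, we can take $v=CK$ by Lemma~\ref{lem:poly}(a),(c). There are $O(N^2)$ entries, so a union bound applies. Finally, $\E S=\bar S+I$ has smallest eigenvalue one, whence $|\delta|\le\sqrt m\|S-\E S\|$.
\end{proof}

The first main theorem states that one estimator attains the bound of Theorem~\ref{thm:lower} for all designs with polylogarithmic information. Write $J_0=\bar U^\top J\bar U$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:E} and~\ref{as:M}, the estimator of Section~\ref{ssec:alg} has the following properties.
\begin{itemize}
\item[(a)] Suppose that $\nu\ge(\log m)^{p+2}$ for large $m$. Then, with probability one,
\[
\hat Z\hat Z^\top\to\bar Z\bar Z^\top,\qquad\hat X\to X_{\min},
\]
and eventually exactly $r-k$ eigenvalues of $\hat J$ exceed $\frac12(\log m)^{p+2}$. Hence the rank need not be known.
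\item[(b)] Uniformly over the designs with $\nu\ge(\log m)^{2p+4}$,
\[
\risk(\hat V)=(1+o(1))\,q\tr J^\dagger=(1+o(1))\inf_{V\ {\rm symmetric}}\risk(V),
\]
where the infimum is taken separately for each design. Moreover, $J_0^{1/2}\bar U^\top\hat V(\bar V^\top\hat V)^{-1}$ converges in distribution to a $d\times q$ matrix of independent standard Gaussian variables.
\end{itemize}
\end{theorem}
\begin{proof}
Take $T=\R^p$, write $\Pi=\Pi_T$, and work on the event of Lemma~\ref{lem:conc}. We have $\hat\sigma^2\hat J=F^\top F$, where
\[
F=W^{-1/2}H=F_0+F_1,\qquad F_0=(W/m)^{-1/2}\bar H,\qquad F_1=(W/m)^{-1/2}(\Xi-\delta\Gamma).
\]
By~\eqref{eq:ritz}, \eqref{eq:decomp} and Lemma~\ref{lem:conc},
\begin{align}\label{eq:F}
F_0\bar V=0,\qquad J_0^{-1/2}\bar U^\top F_0^\top F_0\bar UJ_0^{-1/2}=I_d+o(1),\qquad\eta^2:=\|F_1\|^2=o\big((\log m)^{p+2}\big).
\end{align}

(a) By~\eqref{eq:F}, the $q$ smallest singular values of $F$ are at most $\eta$, and the other $d$ are at least $(1-o(1))\sqrt\nu$. This identifies the rank. Moreover, $\|F_0\hat V\|\le\|F\hat V\|+\eta\le2\eta$, so
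\[
\|\bar U^\top\hat V\|\le3\eta/\sqrt\nu=o(1).
\]
By the Borel--Cantelli lemma, the event of Lemma~\ref{lem:conc} holds for all large $m$ with probability one. Thus $\hat Z\hat Z^\top\to\bar Z\bar Z^\top$. Near this limit, $\hat X=-\hat Z_{\rm upper}\hat Z_{\rm lower}^\top(\hat Z_{\rm lower}\hat Z_{\rm lower}^\top)^{-1}$ is a continuous function of $\hat Z\hat Z^\top$. Hence $\hat X\to X_{\min}$.

(b) Put $Y=J_0^{1/2}\bar U^\top\hat V$ and $V_2=\bar V^\top\hat V$. Then $\|V_2\|\le1$ and $V_2^\top V_2=I_q+o(1)$. The eigenvalue equation is $F^\top F\hat V=\hat V\Lambda$ with $\|\Lambda\|\le\eta^2$. Multiplying it by $J_0^{-1/2}\bar U^\top$ and using~\eqref{eq:F}, we obtain
\begin{align}\label{eq:Y}
(I_d+o(1))Y-J_0^{-1}Y\Lambda=-J_0^{-1/2}\bar U^\top(F_0+F_1)^\top F_1\bar VV_2 .
\end{align}
The second term on the left has norm $o(1)\|Y\|$. The part of the right-hand side that is quadratic in $F_1$ has norm at most $\eta^2/\sqrt\nu=o(1)$. Since $\|\bar H\bar UJ_0^{-1/2}\|\le1$, Lemma~\ref{lem:conc} gives
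\[
J_0^{-1/2}\bar U^\top F_0^\top F_1\bar V=G+o(1),\qquad G:=J_0^{-1/2}\bar U^\top\bar H^\top(\Xi-\delta\bar\Gamma)\bar V .
\]

To identify $G$, consider the vector of polynomials
\[
\chi=J_0^{-1/2}\bar U^\top\bar H^\top\Psi=\sqrt m\,J_0^{-1/2}\bar U^\top\Pi\mu .
\]
By~\eqref{eq:ritz}, $(1-o(1))I_d\preceq\int\chi\chi^\top f\preceq I_d$. The density $f$ is the product of a density on $\cL$ and the standard Gaussian density on $\cL^\perp$. Hence conditional expectation given $\bar U^\top z$ maps $\cV_{\R^p}$ into itself. Being self-adjoint, it commutes with $\Pi$. It also fixes $\mu$. Therefore $\chi$ depends only on $\bar U^\top z$, and $(\nabla\chi)\bar V=0$. All derivative terms in $G$ vanish, including the one that contains $\delta$. We are left with
\[
G=\frac1{\sqrt m}\sum_i\chi(z_i)\,e_i^\top\bar V .
\]
Given the vectors $\bar U^\top z_i$, the columns of $G$ are independent centered Gaussian vectors with covariance $m^{-1}\sum_i\chi(z_i)\chi(z_i)^\top$. This covariance is $I_d+o(1)$ on the event of Lemma~\ref{lem:conc}. So $G$ is asymptotically standard Gaussian. Also, $\E GG^\top\preceq qI_d$.

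Equation~\eqref{eq:Y} now gives $\|Y+GV_2\|\le o(1)(1+\|G\|)$, which proves the convergence in distribution. It also gives
\[
\|\bar U^\top\hat V\|_{\rm F}^2\le\|J_0^{-1/2}G\|_{\rm F}^2+o(\nu^{-1})(1+\|G\|^2).
\]
The exceptional event contributes at most $pm^{-2}$ to the risk. This is $o(\nu^{-1})$ because $\nu\le M^2m$. Hence $\risk(\hat V)\le(1+o(1))\,q\tr J_0^{-1}$. Since $\hat V$ is symmetric, Theorem~\ref{thm:lower} gives the reverse inequalities.
\end{proof}

\begin{remark}\label{rem:example}
Let $k=0$, $n=r=2$ and $\ell=1$, and fix $X$. Let $x_i$ run cyclically through $-1,0,1$, and put $y_i=3x_i^2-2$. Let the $i$th row of $\bar A_2$ be
\[
(x_i,\ x_i+i^{-1/3}y_i).
\]
In fixed linear coordinates $(\alpha,\beta)$ for $w\in\cL$, we have $w^\top\theta_i=\alpha x_i+\beta i^{-1/3}y_i$. Taking $\alpha=0$ shows that $\lambda=O(m^{1/3})$. By Corollary~\ref{cor:tls}, TLS is not even weakly consistent.

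On the other hand, let $\zeta$ be the first coordinate of $z$. The functions $\psi=\zeta$ and $\psi=3(\zeta^2-1)-2$ have $\E\psi(z_i)=x_i$ and $\E\psi(z_i)=y_i$. Furthermore,
\[
\sum_i(w^\top\theta_i)x_i=(\tfrac23+o(1))m\alpha+O(1)\beta,\qquad\sum_i(w^\top\theta_i)y_i=O(1)\alpha+(3+o(1))m^{2/3}\beta .
\]
By~\eqref{eq:var} and~\eqref{eq:sandwich}, $\nu$ is of exact order $m^{1/3}$. Thus $\hat X\to X$ with probability one, and $\risk(\hat V)$ is of order $m^{-1/3}$.
\end{remark}

\subsection{The threshold in the asymptotically rank deficient case}\label{ssec:threshold}
Theorem~\ref{thm:lower} requires $\nu\to\infty$, whereas Theorem~\ref{thm:main} assumes a power of $\log m$. The second main theorem determines the exact growth that is needed when the design is unknown. Define
\[
\tau_m=\Big(\frac{\log m}{\log\log m}\Big)^{(r-k-1)/2}.
\]
For fixed $M>0$, let $\mathcal D_m(t)$ be the set of models~\eqref{eq:model} of rank $r$ that satisfy Assumptions~\ref{as:E} and~\ref{as:M} and have $\nu\ge t$. A supremum over the empty set is taken to be zero.

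\begin{theorem}\label{thm:threshold}
Let $(t_m)$ be a positive sequence. There exist estimators $V_m$ with
\[
\sup_{\mathcal D_m(t_m)}\risk(V_m)\to0
\]
if and only if $t_m/\tau_m\to\infty$. The estimators may depend on $r$ and $t_m$. They can be chosen symmetric and independent of $\sigma$ and $M$. The necessity holds for arbitrary estimators, even if $\sigma$ is known.
\end{theorem}

For sufficiency, we use polynomials in at most $d-1$ variables and delete the diagonal terms, as in jackknife instrumental variable methods~\cite{AIK,MS}. For necessity, we use the method of random signs~\cite{IS}. The degree $\log m/\log\log m$ is familiar from empirical Bayes theory for bounded Gaussian mixtures~\cite{PW}.

\begin{proof}[Proof of sufficiency]
Put $\beta=(t_m\tau_m)^{1/2}$, so that $\tau_m=o(\beta)$ and $\beta=o(t_m)$.

\emph{Step 1: the estimator.} Assign each row to a pilot group or a main group by a fair coin. Let $m'$ be the size of the main group, and compute $K$ from $m'$. Let $S_0$ be the average of $z_iz_i^\top$ over the pilot group. Let $\hat\sigma^2$ now be the smallest eigenvalue of $S_0$, and put
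\[
D=\sqrt m\,(\hat\sigma^{-2}S_0-I)\succeq0 .
\]
Among the $d-1$ leading eigenvectors of $D$, keep those whose eigenvalues are at least $\sqrt K$. Let $T$ be their span. Using a basis of $\cV_T$, form $W$ and $H_i$ as in~\eqref{eq:alg} from the main group. Let $V$ consist of the eigenvectors of the $q$ smallest eigenvalues of
\[
J^\circ+\beta D^2,\qquad\text{where}\quad J^\circ=\hat\sigma^{-2}\sum_{i\ne j}H_i^\top W^{-1}H_j .
\]
Ties are broken uniformly at random, and truncated TLS is used if a group is too small for these definitions. This estimator is symmetric and scale invariant.

\emph{Step 2: the effect of splitting.} Primes refer to the design of the main group. By Chebyshev's inequality, $m'/m\to1/2$ in probability, and
\begin{align}\label{eq:pilot}
\sqrt m\,|\hat\sigma^2-1|+\|D-\sqrt m\bar S\|+\|D-\sqrt m\bar S'\|=O_P(1).
\end{align}
Let $\epsilon_i=1$ on the main group and $\epsilon_i=-1$ on the pilot group. We have
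\[
\sum_i\theta_i\phi_i=2\sum_{\rm main}\theta_i\phi_i-\sum_i\epsilon_i\theta_i\phi_i,\qquad\sum_{\rm main}\phi_i\le mf .
\]
Therefore, for all unit vectors $w$,
\begin{align}\label{eq:split}
w^\top Jw\le8\,w^\top J'w+2\int\frac{\|\sum_i\epsilon_i\theta_i\phi_i\|^2}{mf}=8\,w^\top J'w+O_P(1),
\end{align}
because the integral has bounded mean by~\eqref{eq:chi}.

\emph{Step 3: the fluctuation of $J^\circ$.} Condition on the coins and the pilot data, on the event that $m'\ge m/3$ and $\hat\sigma^2\in[1/2,2]$. Take $\Psi$ orthonormal in $L^2(f')$. Its length satisfies $N\le(K+1)^{d-1}=O(\tau_m^2)$. Define
\[
\|w\|_D^2=\|w\|^2+\|Dw\|^2,\qquad x_i=H_iw/\sqrt{m'} .
\]
For $\psi\in\cV_T$, we have $\partial_w\psi=\partial_{Q_Tw}\psi$. The choice of $T$ gives $K\|Q_Tw\|^2\le\|Dw\|^2$. Consequently,
\begin{align}\label{eq:cov}
\Sigma:=\sum_i\E x_ix_i^\top\preceq C\|w\|_D^2I_N,\qquad\|\E x_i\|^2\le C\|w\|^2/m' .
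\end{align}
The first bound follows from Lemma~\ref{lem:poly}(a),(c). The second follows from
\[
\sqrt{m'}\,\E x_i=\int\Psi\,\big((w^\top\theta_i)\phi_i+(\hat\sigma^2-1)\partial_w\phi_i\big),
\]
together with Bessel's inequality and~\eqref{eq:chi}.

Put $\tilde x_i=x_i-\E x_i$ and $\bar x=\sum_i\E x_i$. By~\eqref{eq:decomp} for the main group, $\bar x=(\bar H-\delta\bar\Gamma)w$, where $\delta=O_P(1)$. Thus $\|\bar x\|=(w^\top J'_Tw)^{1/2}+O_P(1)\|w\|$. Now expand
\[
\sum_{i\ne j}x_i^\top x_j=\|\bar x\|^2+2\bar x^\top\sum_i\tilde x_i+\sum_{i\ne j}\tilde x_i^\top\tilde x_j-\sum_i\big(\|\E x_i\|^2+2\tilde x_i^\top\E x_i\big).
\]
As $w$ varies, $\bar x$ stays in a fixed subspace of dimension at most $p$. Projecting $\sum_i\tilde x_i$ onto this subspace and using~\eqref{eq:cov}, we see that the second term is $O_P(1)\|\bar x\|\|w\|_D$. The third term has mean zero and variance at most $2\tr\Sigma^2\le CN\|w\|_D^4$. The last term is $O_P(1)\|w\|_D^2$ by~\eqref{eq:cov}. These bounds hold simultaneously for all $w$. Indeed, they concern linear maps and quadratic forms on $\R^p$, which are controlled by their values at a $\|\cdot\|_D$-orthonormal basis and its pairwise sums.

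By Lemma~\ref{lem:conc}, inserting $(W/m')^{-1}$ between $x_i^\top$ and $x_j$ changes the sum by at most
\[
O_P(m^{-1/3})\Big(\Big\|\sum_ix_i\Big\|^2+\sum_i\|x_i\|^2\Big)=O_P(m^{-1/3})\big(\|\bar x\|^2+N\|w\|_D^2\big).
\]
Hence there is $\zeta=O_P(\tau_m)$ such that, with probability tending to one,
\begin{align}\label{eq:two}
\tfrac12w^\top J'_Tw-\zeta\|w\|_D^2\ \le\ w^\top J^\circ w\ \le\ 2w^\top J'_Tw+\zeta\|w\|_D^2\qquad\text{for all }w .
\end{align}

\emph{Step 4: conclusion.} For unit vectors $u\in\cL^\perp$, we have $J'_Tu=0$, and~\eqref{eq:pilot} gives $\|Du\|=O_P(1)$. By~\eqref{eq:two} and the minimax principle, the $q$ smallest eigenvalues of $J^\circ+\beta D^2$ are bounded above by $O_P(\beta)$. Moreover, $\zeta\le\beta/2$ with probability tending to one. The lower bound in~\eqref{eq:two} then shows that every unit vector $w\in\Ra(V)$ satisfies
\[
w^\top J'_Tw=O_P(\beta),\qquad\|Dw\|=O_P(1).
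\]
By~\eqref{eq:pilot}, the second relation implies $\sqrt m\,w^\top\bar S'w=O_P(1)$.

By~\eqref{eq:pilot} and~\eqref{eq:sandwich}, the $d$th largest eigenvalue of $D$ is at most $C\sqrt\nu+O_P(1)$. The definition of $T$ therefore gives
\[
\sqrt m\,\tr\big((I-Q_T)\bar S'\big)\le(d-1)\sqrt K+C\sqrt\nu+O_P(1)=O_P(\tau_m+\sqrt\nu).
\]
Now Lemma~\ref{lem:drop} for the main group and~\eqref{eq:split} yield
\[
\nu\|\bar U^\top w\|^2\le w^\top Jw=O_P(\beta+\sqrt\nu).
\]
Thus $\|\bar U^\top V\|_{\rm F}^2=O_P(\beta/t_m+t_m^{-1/2})$, uniformly over $\mathcal D_m(t_m)$. Since the loss is bounded, the maximal risk tends to zero.
\end{proof}

\begin{proof}[Proof of necessity]
Suppose that $t_m\le C_0\tau_m$ along a subsequence, to which we restrict attention. Put $t=2C_0\tau_m$, $s=d-1$ and $\sigma=1$. We construct random designs whose weak coordinate is a random polynomial in the other $s$ coordinates.

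\emph{Step 1: a family of polynomials.} Let $x$ be uniform on a fixed centered cube in $\R^s$ inside the ball of radius $M/2$. Let $\zeta=x+e$, where $e$ is an independent standard Gaussian vector. Write $(\mathsf Th)(\zeta)=\E[h(x)\mid\zeta]$, and put $K_1=\lfloor\log m/(10\log\log m)\rfloor$.

Let $h$ be a polynomial of degree at most $K_1$. Its Legendre expansion shows that its monomial coefficients and its supremum $\|h\|_\infty$ on the cube are at most $C^{K_1}\|h(x)\|_{L^2}$. Replace each monomial of $h$ by the corresponding product of monic Hermite polynomials, and call the result $\tilde h$. Then
\[
\E[\tilde h(\zeta)\mid x]=h(x),\qquad\|\tilde h(\zeta)\|_{L^2}\le(CK_1)^{K_1/2}\|h(x)\|_{L^2}.
\]
From $\E h(x)^2=\E[(\mathsf Th)(\zeta)\tilde h(\zeta)]$, we conclude that, for large $m$,
\begin{align}\label{eq:sup}
\|h\|_\infty\le(CK_1)^{K_1/2}\|\mathsf Th\|_{L^2}\le m^{1/10}\|\mathsf Th\|_{L^2}.
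\end{align}
In particular, $\mathsf T$ is injective on these polynomials. Put $N=\binom{K_1+s}{s}-s$, so that $N\ge c\tau_m^2$. We can choose polynomials $h_1,\dots,h_N$ of degree at most $K_1$ such that the $\mathsf Th_j$ are orthonormal and orthogonal to the components of $\E[x\mid\zeta]$. For $s=0$, this means $N=1$ and $h_1=1$.

For $\xi\in\{\pm1\}^N$, put
\[
h_\xi=N^{-1/2}\sum_j\xi_jh_j,\qquad y_\xi=\sqrt{t/m}\,h_\xi .
\]
By~\eqref{eq:sup}, $\|h_\xi\|_\infty\le m^{1/10}$ and $\|y_\xi\|_\infty\le m^{-1/3}$ for large $m$.

\emph{Step 2: the designs.} Fix $U_0\in\R^{p\times s}$ with orthonormal columns, and a unit vector $v\perp\Ra(U_0)$. Choose them so that $\cL_v=\Ra([U_0\ v])$ corresponds to a solvable system~\eqref{eq:model}. This is an open condition on $v$. Draw $\xi$ uniformly, draw independent copies $x_i$ of $x$, and set
\[
\theta_i=U_0x_i+y_\xi(x_i)v .
\]
These rows satisfy Assumption~\ref{as:M} for large $m$. We claim that the design belongs to $\mathcal D_m(t_m)$ with probability tending to one.

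Fix $\xi$, and let $\eta(x)=(x,h_\xi(x))\in\R^d$ and $\chi=\mathsf T\eta$. By construction,
\[
\E\,\eta(x)\chi(\zeta)^\top=\E\,\chi(\zeta)\chi(\zeta)^\top={\rm diag}(c_0I_s,1)=:G,
\]
where $c_0>0$ is a constant. The entries of $\eta$ and $\chi$ are $O(m^{1/10})$. Let $\zeta_i=U_0^\top z_i$. By Chebyshev's inequality, both
\[
\frac1m\sum_i\eta(x_i)\,\E[\chi(\zeta_i)^\top\mid x_i]\qquad\text{and}\qquad\frac1m\sum_i\E[\chi(\zeta_i)\chi(\zeta_i)^\top\mid x_i]
\]
equal $G+o_P(1)$. A unit vector $w=U_0\alpha+\alpha_0v$ has $w^\top\theta_i=\omega^\top\eta(x_i)$, where $\omega=(\alpha,\alpha_0\sqrt{t/m})$. Using $\psi(z)=\omega^\top\chi(U_0^\top z)$ in~\eqref{eq:var}, we obtain
\[
w^\top Jw\ge(1-o_P(1))\,m\,\omega^\top G\omega\ge(1-o_P(1))\,t,
\]
uniformly in $w$. Since $t\ge2t_m$, the claim follows.

\emph{Step 3: the likelihood ratio.} Let $\mathbb P_v$ be the law of the data, averaged over $\xi$ and the $x_i$. Let $\mathbb P_0$ be the law obtained by replacing $y_\xi$ with zero; it does not depend on $v$. For fixed $\xi$, the rows are i.i.d. The likelihood ratio of one row $z$ with respect to its law under $\mathbb P_0$ is
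\[
L_\xi(z)=\E\big[\exp\big(y_\xi(x)\,v^\top z-y_\xi(x)^2/2\big)\bigm|\zeta=U_0^\top z\big].
\]
Let $x'$ be a conditionally independent copy of $x$ given $\zeta$. Integrating over the standard Gaussian variable $v^\top z$ gives
\[
\E_0L_\xi L_{\xi'}=\E\exp\big(y_\xi(x)y_{\xi'}(x')\big)=1+\frac{t\,\xi^\top\xi'}{mN}+O(m^{-4/3}).
\]
Averaging the $m$th power over independent sign vectors $\xi$ and $\xi'$, we find
\[
\E_0\Big(\frac{d\mathbb P_v}{d\mathbb P_0}\Big)^2\le(1+o(1))\cosh(t/N)^N\le(1+o(1))\,e^{t^2/(2N)}\le C_1,
\]
where $C_1$ depends only on $p$, $M$ and $C_0$.

\emph{Step 4: conclusion.} Since $p-s\ge2$, we can fix $n_0\ge4C_1$ admissible vectors $v$ with distinct subspaces $\cL_v$. There is $\varepsilon>0$, independent of $m$, such that the events
\[
\mathcal E_v=\{\text{the loss of }V_m\text{ with respect to }\cL_v\text{ is less than }\varepsilon\}
\]
are disjoint. One of them has $\mathbb P_0(\mathcal E_v)\le1/n_0$. For this $v$, the Cauchy--Schwarz inequality gives $\mathbb P_v(\mathcal E_v)\le(C_1/n_0)^{1/2}\le1/2$. Together with Step 2, this shows that $\sup_{\mathcal D_m(t_m)}\risk(V_m)\ge\varepsilon/2-o(1)$ along the subsequence.
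\end{proof}

\section{Conclusion}\label{sec:concl}
For Gaussian errors, bounded true rows and fixed dimensions, estimation of the solution set under asymptotic collinearity is governed by the denoised Gram matrix $J$. Theorem~\ref{thm:lower} bounds the risk of every symmetric estimator in terms of $J$. Theorem~\ref{thm:main} shows that a truncated SVD of a polynomial moment matrix is strongly consistent and attains this bound once $\nu$ exceeds a power of $\log m$. Theorem~\ref{thm:threshold} gives the exact threshold $(\log m/\log\log m)^{(r-k-1)/2}$ for uniform consistency. Each error-free row lowers its exponent by one half, and the standard TLS model is the case $k=0$.

The threshold concerns uniform convergence in probability. The powers of $\log m$ that Theorem~\ref{thm:main} assumes for strong consistency and for efficiency have not been optimized. Assumptions~\ref{as:E} and~\ref{as:M} are both used throughout the proofs, and the corresponding theory for non-Gaussian errors or unbounded designs remains open.

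\begin{thebibliography}{99}
\bibitem{Aishima} K. Aishima, Strong consistency of an estimator by the truncated singular value decomposition for an errors-in-variables regression model with collinearity, arXiv:2311.17407, 2023.
\bibitem{AIK} J. D. Angrist, G. W. Imbens, A. B. Krueger, Jackknife instrumental variables estimation, J. Appl. Econometrics 14 (1999), 57--67.
\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on, K. Nissim, The privacy blanket of the shuffle model, CRYPTO 2019.
\bibitem{BR} P. J. Bickel, Y. Ritov, Efficient estimation in the errors in variables model, Ann. Statist. 15 (1987), 513--540.
\bibitem{BKSSM} G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. M\"uller, In search of non-Gaussian components of a high-dimensional distribution, J. Mach. Learn. Res. 7 (2006), 247--282.
\bibitem{CZ} T. T. Cai, A. Zhang, Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, Ann. Statist. 46 (2018), 60--89.
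\bibitem{CS} J. C. Chao, N. R. Swanson, Consistent estimation with a large number of weak instruments, Econometrica 73 (2005), 1673--1692.
\bibitem{FZ} J. Fan, Y. Zhong, Optimal subspace estimation using overidentifying vectors via generalized method of moments, arXiv:1805.02826, 2018.
\bibitem{Gallo} P. P. Gallo, Consistency of regression estimates when some variables are subject to error, Comm. Statist. Theory Methods 11 (1982), 973--983.
\bibitem{Geary} R. C. Geary, Inherent relations between random variables, Proc. Roy. Irish Acad. Sect. A 47 (1942), 63--76.
\bibitem{Gleser} L. J. Gleser, Estimation in a multivariate ``errors in variables'' regression model: large sample results, Ann. Statist. 9 (1981), 24--44.
\bibitem{GR} E. Greenshtein, Y. Ritov, Asymptotic efficiency of simple decisions for the compound decision problem, IMS Lecture Notes Monogr. Ser. 57 (2009), 266--275.
\bibitem{HNW} Y. Han, J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341, 2024.
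\bibitem{IS} Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.
\bibitem{Janson} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{KH} A. Kukush, S. Van Huffel, Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model $AX=B$, Metrika 59 (2004), 75--97.
\bibitem{MS} A. Mikusheva, L. Sun, Inference with many weak instruments, Rev. Econ. Stud. 89 (2022), 2663--2686.
\bibitem{Pfanzagl} J. Pfanzagl, Incidental versus random nuisance parameters, Ann. Statist. 21 (1993), 1663--1691.
\bibitem{PW} Y. Polyanskiy, Y. Wu, Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943, 2021.
\bibitem{SNS} H. Sasaki, G. Niu, M. Sugiyama, Non-Gaussian component analysis with log-density gradient estimation, AISTATS 2016.
\bibitem{Shklyar} S. Shklyar, Consistency of the total least squares estimator in the linear errors-in-variables regression, Mod. Stoch. Theory Appl. 5 (2018), 247--295.
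\bibitem{Strasser} H. Strasser, Asymptotic efficiency of estimates for models with incidental nuisance parameters, Ann. Statist. 24 (1996), 879--901.
\bibitem{vdV} A. W. van der Vaart, Efficient maximum likelihood estimation in semiparametric mixture models, Ann. Statist. 24 (1996), 862--878.
\bibitem{Wahl} M. Wahl, Lower bounds for invariant statistical models with applications to principal component analysis, Ann. Inst. Henri Poincar\'e Probab. Stat. 58 (2022), 1565--1589.
\end{thebibliography}

\end{document}
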